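\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Nc}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}
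\newcommand{\off}{\operatorname{off}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\xmin}{x_{\min}}
\newcommand{\xmax}{x_{\max}}

\title{Minimax Analysis of Undersampled Coherent Imaging\\ for Every Class of Time-Varying Phase Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coherent imaging relies on the phase of the received field. Turbulence and platform motion corrupt this phase, and the corruption changes during the acquisition. We study the estimation of an image $x_o\in[\xmin,\xmax]^n$, $\xmin>0$, from $L$ looks $y_l=\diag(\phi_l)A_l\diag(x_o)w_l+z_l$. Here $w_l$ is speckle, $z_l$ is additive noise of variance $\sigma_z^2$, and the $A_l$ are independent complex Gaussian $m\times n$ matrices with $m\le n$. The unknown phase screen $\phi_l$ belongs to an arbitrary known set $\Pc$ and may change every $T$ looks.

We show that the difficulty of the problem is governed by the minimal energy
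$J(t)=\inf_\mu\log\iint e^{t|\phi^*\phi'|^2}d\mu(\phi)\,d\mu(\phi')$
of a probability measure on $\Pc$. Let $s=n/(n+\sigma_z^2)^2$ and let $L$ be at most polynomial in $n$. For every $\Pc$, the worst minimax risk over image classes of complexity $k\le n^{1-\varepsilon}$ lies, up to constant factors, between
\[
\min\Big\{1,\frac{Tk\log n}{L\,J(CTs)}\Big\}\qquad\text{and}\qquad\frac{Tk\log n}{L\,J(cTs)}+\frac{\log^2(2L)}{n}.
\]
Up to the last term, phase errors of entropy at most $cTsm^2$ therefore cost only a constant factor. For H\"older screens the cost jumps from a constant to the number of coherence cells in the pupil when that number passes the order $Tsm^2$.
\end{abstract}

\section{Introduction}

\subsection{Motivation and main objective}

Synthetic aperture radar and digital holography form an image by combining the complex field at many sensors. A rough object multiplies this field by speckle noise, so several looks are usually recorded. Xing, Jana and Maleki \cite{XJM} found the minimax rate for this problem. With $n$ pixels, $m$ sensors, $L$ looks, independent real Gaussian forward operators and an image class of complexity $k$, it is
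\begin{equation}\label{eq:XJM}
\frac{\max(\sigma_z^4,m^2,n^2)\,k\log n}{m^2nL}.
\end{equation}

For $m\le n$, the factor $m^2$ in the denominator counts pairs of sensors, because the image is encoded in their correlations. A correlation can only be used if the relative phase of the two sensors is known. In practice it is disturbed by the atmosphere, by motion of the platform and by oscillator drift, and it has to be inferred from the speckled data. This task is called autofocus \cite{Wahl,Pellizzari}. We therefore consider the model
\begin{equation}\label{eq:model}
y_l=\diag(\phi_l)\,A_lX_ow_l+z_l,\qquad l=1,\dots,L,
\end{equation}
where $X_o=\diag(x_o)$, $w_l\sim\CN(0,I_n)$, $z_l\sim\CN(0,\sigma_z^2I_m)$, and $A_l\in\CC^{m\times n}$ has i.i.d.\ $\CN(0,1)$ entries. All these variables are independent. The matrices $A_l$ and the number $\sigma_z\ge0$ are known. Two features of the phase errors need comment.
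\begin{itemize}
\item Each \emph{screen} $\phi_l$ is an unknown element of a known nonempty set $\Pc\subset\mathbb T^m$, where $\mathbb T$ is the unit circle. We assume nothing about $\Pc$.
\item The looks form $L/T$ consecutive \emph{frames} of $T$ looks, where $T$ is a known divisor of $L$. The screen is constant within a frame, and the screens of different frames are unrelated. The case $T=L$ is a static aberration. The case $T=1$ is turbulence that changes with every look.
\end{itemize}

Each frame brings a new nuisance parameter, so it is not clear that additional frames help as they do in \eqref{eq:XJM}. We ask three questions.
\begin{enumerate}
\item Which property of $\Pc$ determines how well $x_o$ can be estimated?
\item How severe can the phase errors be before they affect the rate, and what is lost beyond that point?
\item How does the answer depend on the coherence time $T$?
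\end{enumerate}
To answer them we study the minimax risk for the image alone,
\[
R_2(\Cc,\Pc):=\inf_{\hat x}\ \sup_{x_o\in\Cc}\ \sup_{\phi_1,\dots,\phi_L}\E\Big[\frac{\|\hat x-x_o\|^2}{n}\Big].
\]
The estimator sees $(A_l,y_l)_{l\le L}$, and the last supremum is over sequences in $\Pc$ that are constant on frames.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the corresponding real inner product. For vectors, $u\circ v$, $|v|^2$ and $x^2$ are taken entrywise. The matrix $\off(M)$ is $M$ with its diagonal set to zero. Mutual information is $I(\cdot\,;\cdot)$. For two screens we abbreviate $p=\phi^*\phi'$. Throughout,
\[
\theta=x_o^2,\qquad v_l=X_ow_l,\qquad N_v=\|v\|^2+\sigma_z^2,\qquad s=\frac{n}{(n+\sigma_z^2)^2}.
\]
Positive constants $c,C$ may change from line to line. They depend only on the fixed numbers $\xmin,\xmax,a_0,b_0,\varepsilon$ introduced below, and never on $\Pc$, $T$ or $\sigma_z$. We write $f\asymp g$ if $cg\le f\le Cg$.

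\subsection{Organization of the paper}
Section~\ref{sec:main} states the results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:prelim} collects tools. We prove the lower bound in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.

\section{Our main contributions}\label{sec:main}

\subsection{The choice of $\Cc$ and the energy of $\Pc$}

For the images we use the notion of complexity of \cite{XJM}. Fix $0<\xmin<\xmax$ and $a_0,b_0\ge1$.

\begin{definition}
For an integer $k\ge1$, let $\mathcal F_k$ be the family of sets $\Cc\subset[\xmin,\xmax]^n$ that can be covered by $(a_0n^{b_0}/\delta)^k$ Euclidean balls of radius $\delta$, for every $0<\delta\le1$.
\end{definition}

For the screens, covering numbers are not enough. We use the following quantity.

\begin{definition}
For $t\ge0$ and a finitely supported probability measure $\mu$ on $\Pc$, let
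\[
\Ec_\mu(t)=\log\sum_{\phi,\phi'}\mu(\phi)\mu(\phi')\,e^{t|\phi^*\phi'|^2}.
\]
The \emph{energy} of $\Pc$ is $J(t)=\inf_\mu\Ec_\mu(t)$.
\end{definition}

The kernel is positive semidefinite, so for finite $\Pc$ the number $e^{J(t)}$ is the value of a convex quadratic program. By Jensen's inequality, $\Ec_\mu(t)/t$ is nondecreasing and
\begin{equation}\label{eq:basic}
tm\le t\,\|\E_\mu\phi\phi^*\|^2\le\Ec_\mu(t)\le tm^2 .
\end{equation}
A single known screen has $J(t)=tm^2$. The next examples are proved in Appendix~\ref{app:examples}.

\begin{example}[Few screens]\label{ex:few}
If $\Pc$ is covered by $e^H$ balls of radius $\sqrt m/2$, then $J(t)\ge tm^2/4-H$. One can always take $H\le2m$. Conversely, for $tm\le c$ there is a set with $\log|\Pc|\le tm^2+\log(2m)$ and $J(t)\le Ctm$.
\end{example}

\begin{example}[A stable subarray]\label{ex:stable}
Let $\Pc$ consist of all screens that equal $1$ at the first $m_0$ sensors. Then $J(t)\asymp t(m_0^2+m)$ for $tm\le c$. For $m_0=m/2$ this set has $m/2$ free phases, yet its energy is of the largest possible order.
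\end{example}

\begin{example}[Turbulent screens]\label{ex:holder}
Place $m=d^2$ sensors on the grid $\{1,\dots,d\}^2$. For $1\le r_0\le d$ and $0<\alpha_0\le1$, let $\Pc$ consist of the screens $\phi=e^{i\varphi}$ with
\[
|\varphi(j)-\varphi(j')|\le(\|j-j'\|_\infty/r_0)^{\alpha_0}\qquad\text{for all sensors }j,j'.
\]
The length $r_0$ plays the role of Fried's parameter \cite{Fried}, and $\alpha_0=5/6$ corresponds to Kolmogorov scaling. Let $G=(d/r_0)^2$ be the number of coherence cells. With constants that also depend on $\alpha_0$,
\[
J(t)\asymp tm^2\ \text{ if }G\le c\,tm^2,\qquad\quad J(t)\asymp tm^2/G\ \text{ if }G\ge C\,tm^2 .
\]
\end{example}

\subsection{Main theoretical results}

Fix $\varepsilon\in(0,1)$. All results assume that
\begin{equation}\label{eq:assume}
m\le n,\qquad k\le n^{1-\varepsilon},\qquad L\le n^{1/\varepsilon},\qquad n\ge C .
\end{equation}
In particular $sm\le sn\le1$. For $a>0$, define
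\[
\Ic(a)=\frac LT\,J(aTs).
\]

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:assume} in the model \eqref{eq:model}. For every $\Pc$, $T$, $\sigma_z$ and every $\Cc\in\mathcal F_k$,
\[
R_2(\Cc,\Pc)\le C\Big(\frac{k\log n}{\Ic(c)}+\frac{\log^2(2L)}{n}\Big).
\]
\end{theorem}

The next theorem gives a lower bound of the same form for each individual set of screens.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:assume} in the model \eqref{eq:model}. For every $\Pc$, $T$ and $\sigma_z$,
\[
\sup_{\Cc\in\mathcal F_k}R_2(\Cc,\Pc)\ge c\min\Big\{1,\frac{k\log n}{\Ic(C)}\Big\}.
\]
\end{theorem}

The two bounds differ in two ways.
\begin{enumerate}
\item The energy is evaluated at $cTs$ in one and at $CTs$ in the other. So the theorems determine the risk up to a constant factor in the signal strength $s$. In particular they locate thresholds up to constant factors.
\item The upper bound has the additive term $\delta_0:=\log^2(2L)/n$. Since $\Ic(c)\le cLn$, this term can be dropped whenever $L\log^2(2L)\le k\log n$. We do not know whether it is needed for larger $L$.
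\end{enumerate}

\subsection{Interpretation of results}

Write $R^*(\Pc)=\sup_{\Cc\in\mathcal F_k}R_2(\Cc,\Pc)$, and set
\[
R_0=\frac{k\log n}{Lsm^2},\qquad\beta=Tsm^2=\frac{Tm^2n}{(n+\sigma_z^2)^2}.
\]
For $m\le n$, $R_0$ has the order of \eqref{eq:XJM}. Both corollaries follow by inserting \eqref{eq:basic} and the examples into the theorems. The first shows that $\beta$ is the order of the phase entropy that one frame can always absorb.

\begin{corollary}\label{cor:entropy}
Assume \eqref{eq:assume}. Every $\Pc$ satisfies $c\min\{1,R_0\}\le R^*(\Pc)\le C(mR_0+\delta_0)$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $\Pc$ is covered by $e^{c\beta}$ balls of radius $\sqrt m/2$, then $R^*(\Pc)\le C(R_0+\delta_0)$. If $\beta\ge Cm$, this holds for every $\Pc$.
\item If $\beta\le cm$, there is a set with $\log|\Pc|\le C\beta+\log(2m)$ and $R^*(\Pc)\ge c\min\{1,mR_0\}$.
\end{enumerate}
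\end{corollary}

\begin{corollary}\label{cor:holder}
Assume \eqref{eq:assume}, and let $\Pc$ be as in Example~\ref{ex:holder}, with constants that may depend on $\alpha_0$.
\begin{enumerate}[label=(\roman*)]
\item If $G\le c\beta$, then $c\min\{1,R_0\}\le R^*(\Pc)\le C(R_0+\delta_0)$.
\item If $G\ge C\beta$, then $c\min\{1,GR_0\}\le R^*(\Pc)\le C(GR_0+\delta_0)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Counting parameters gives the wrong answer]
One might guess that $L/T$ screens of entropy $H$ replace $k\log n$ by $k\log n+HL/T$ in $R_0$. That would leave an error $H/\beta$ which no number of frames could remove. The guess fails on both sides of the threshold. For $H\le c\beta$ there is no such term. For $H\gg\beta$ the image can still be estimated, but the number of looks that is needed grows by a factor of up to $m$. When $\log m\le\beta\le cm$, a constant factor in $H$ takes the worst case from no loss to the largest possible loss.
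\end{remark}

\begin{remark}[When is the full aperture useful?]
Let $\sigma_z^2\le n$ in Corollary~\ref{cor:holder}. The threshold is then $Tmr_0^2\asymp n$. Above it, turbulence costs a constant factor. Below it, the rate $GR_0$ is the value of \eqref{eq:XJM} for $m/G$ sensors and $GL$ looks. No method then improves in order on using the coherence cells as separate small instruments.
\end{remark}

\section{Related works}\label{sec:related}

\begin{enumerate}
\item \emph{Speckle without phase errors.} Error bounds for undersampled speckle measurements were obtained in \cite{ZJM,Multilook}, and the minimax rate in \cite{XJM}. Chen et al.\ \cite{PGD} attain this rate by preconditioned gradient descent, for both fixed and independent operators. These papers assume that the phases are known.

\item \emph{A static phase screen.} The closest work is that of Liu, Yang, Chen and Maleki \cite{Turb}. In their model all looks share one operator and one screen, drawn from a class of complexity $k_\phi$. They bound the joint risk for image and screen, and the bound is proportional to $k\log n+k_\phi\log m$. They ask whether the image alone must pay for $k_\phi$, and give a partial answer for sign errors in a real-valued model. Our theorems address this question for every set of complex screens and every coherence time, with independent operators and $m\le n$. The two models coincide for $L=1$. There, Corollary~\ref{cor:entropy} removes the term $k_\phi\log m$ from the image risk whenever it is at most $c\beta$, and shows that a condition of this order is needed. We do not treat a shared operator with $L>1$.

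\item \emph{Sources of the methods.} Exponential moments of overlaps are the basis of second moment lower bounds in detection \cite{IS}, synchronization \cite{PWBM} and phase retrieval \cite{MM}, and our kernel computations follow that pattern. That a second moment bound can become sharp after minimizing an energy is familiar from percolation on trees \cite{Lyons}. Up to normalization, $e^{-J}$ is a maximum diversity in the sense of \cite{LM}. We bound mutual information by a logarithmic Sobolev inequality, as in \cite{ALPC}. In the upper bound we add two copies of the data, a device from Gaussian information theory \cite{GN}, and apply an inequality of dependence-balance type \cite{HW}. The main new step is Proposition~\ref{prop:focus}, which uses these tools to turn the energy of an arbitrary set into an autofocus rule.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Standard results}

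We use the Donsker--Varadhan inequality $\E_{\tilde P}f\le\log\E_Pe^f+\KL(\tilde P\|P)$ and basic properties of sub-Gaussian variables \cite{Versh}. In particular, a complex variable $Z$ of sub-Gaussian norm $\varsigma$ satisfies $\log\E e^{t|Z|^2}\le Ct\varsigma^2$ for $0\le t\varsigma^2\le c$. We also use the following results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:fano} (Fano; see \cite{Tsy}.) Let $P_1,\dots,P_r$ satisfy $\KL(P_i\|\bar P)\le D$ for some law $\bar P$. Then every test among them has average error probability at least $1-(D+\log2)/\log r$.
\item\label{F:lsi} (\cite[Theorem 5.16]{Meckes}.) Give $SO(n)$, $n\ge3$, its Haar probability measure and the Hilbert--Schmidt metric. Every smooth $f>0$ satisfies $\int f\log(f/\!\int\! f)\le\frac Cn\int\|\nabla f\|^2/f$.
\item\label{F:sink} (\cite{Sinkhorn}.) Let $\mu$ be a probability measure with finite support, and let $\kappa>0$ be a symmetric kernel. There is $g>0$ such that $\kappa(\phi,\phi')g(\phi)g(\phi')\mu(\phi)\mu(\phi')$ has both marginals equal to $\mu$.
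\item\label{F:minimax} (\cite{Fan}.) Let $f(M,\mu)$ be convex and lower semicontinuous in $M$ on a compact convex set, and affine in $\mu$ on a convex set. Then $\min_M\sup_\mu f=\sup_\mu\min_Mf$.
\item\label{F:chaos} (Decoupling and Gaussian comparison, \cite[Sections 6.1--6.2]{Versh}.) Let $\epsilon_j\in\CC^n$ be independent centered vectors of sub-Gaussian norm at most $C$. Let $M$ be Hermitian with zero diagonal, and let $h\in\R^n$ satisfy $\|M\|\,\|h\|_\infty\le c$. Then
\[
\log\E\exp\Big(\sum_{j,j'}M_{jj'}\,\epsilon_j^*\diag(h)\epsilon_{j'}\Big)\le C\|M\|^2\|h\|^2 .
\]
\end{enumerate}

\subsection{Results on overlaps and conditioning}

For $|\rho|<1$ let $\ell(\rho)=-\log(1-|\rho|^2)$. Then $\ell(\rho)\ge|\rho|^2$, and $\ell(q\rho)\le q^2\ell(\rho)$ for $0\le q\le1$. If $e,e'$ are independent uniform unit vectors in $\CC^{n'}$, then $\mathbb P(|e^*e'|^2\ge u)=(1-u)^{n'-1}$. Equivalently,
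\begin{equation}\label{eq:exp}
(n'-1)\,\ell(e^*e')\ \text{ is a standard exponential variable.}
\end{equation}
The next three lemmas are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:average}
Let $\rho$ be circularly symmetric with $\E e^{\ell(\rho)/\tau}\le2$. For $z\in\CC$ and $0\le b\le1/(2\tau)$,
\[
\log\E\exp\big(\Re(\rho z)+b\,\ell(\rho)\big)\le C\tau(|z|^2+b).
\]
\end{lemma}

\begin{lemma}\label{lem:replica}
Let $\xi$ be a random parameter. Suppose that, given $\xi$, the data have density $\Lambda_\xi>0$ with respect to a probability measure $Q$. Put $K(\xi,\xi')=\E_Q\Lambda_\xi\Lambda_{\xi'}$, and let $\mathsf E$ denote the average over two independent draws from the posterior. Then every bounded function $\kappa(\xi,\xi')\ge1$ satisfies $\E\log\mathsf E\kappa\le\log\E[K\kappa]$. On the right, $\xi$ and $\xi'$ are independent draws from the prior.
\end{lemma}

\begin{lemma}\label{lem:norm}
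Let $v\sim\CN(0,\diag\theta)$ with $\theta\in[\xmin^2,\xmax^2]^n$. There is a function $\Gamma\ge1$ of $\|v\|$, with $\E e^{\Gamma/2}\le C$, such that every $h\in\R^n$ with $\|h\|_\infty\le c$ satisfies
\[
\log\E\big[e^{\langle h,|v|^2-\theta\rangle}\,\big|\,\|v\|\big]\le C\|h\|^2+C\Gamma\|h\| .
\]
\end{lemma}

Since $z_l$ is circular, we may write \eqref{eq:model} as $y_l=\diag(\phi_l)(A_lv_l+z_l)$. Within a look, the rows of the operator are denoted by $a_j^*$.

\section{Proof of the lower bound in Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Outline of the proof strategy}

Draw the screens of the frames independently from a finitely supported measure $\mu$ on $\Pc$. We apply Fano's inequality to images of contrast $\Delta$ that are rearrangements of one another. Their covariance matrices lie on one orbit of $SO(n)$. The Fisher information along this orbit is controlled by the posterior means of the matrices $v_lv_l^*$, which we bound by the energy of $\mu$. The inequality \ref{F:lsi} then gives a divergence of at most $C\Delta^2\Ec_\mu(CTs)$ per frame.

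\subsection{Construction of the signal class}

Let $\bar\theta=(\xmin^2+\xmax^2)/2$ and $0<\Delta\le(\xmax^2-\xmin^2)/2$. We have $k\log n=o(n)$. So the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} gives $n^k$ vectors $u\in\{\pm1\}^{\lfloor n/2\rfloor}$ at mutual Hamming distance at least $cn$. Set $\theta^u=\bar\theta\one+\Delta(u,-u)$, with a last entry $\bar\theta-\Delta$ if $n$ is odd. The images $x^u=\sqrt{\theta^u}$ form a class in $\mathcal F_k$, and
\begin{equation}\label{eq:sep}
\|x^u-x^{u'}\|^2\ge cn\Delta^2\qquad(u\ne u').
\end{equation}

We condition each $v_l$ on the event $\|v_l\|^2\le2n\xmax^2$. All $L$ events hold with probability at least $1-Le^{-cn}\ge1/2$, so it suffices to bound the risk in the conditioned model. Each $\theta^u$ has two level sets, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Given its norms on these two sets, $v_l$ is uniform on a product of two spheres.

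\subsection{The posterior mean of the speckle field}

\begin{lemma}[One look]\label{lem:look}
There are constants $c_*,C_1$ such that the following holds if $\sigma_z>0$ and $sm\le c_*$. Let $v$ be uniform on such a product of spheres, with $\|v\|^2\le2n\xmax^2$. Let $Q$ be the law under which $A$ and $y\sim\CN(0,N_vI)$ are independent. Let $\Lambda_\phi$ be the density of $(A,y)$ given $\phi$, with respect to $Q$.
\begin{enumerate}[label=(\alph*)]
\item $\E_Q\Lambda_\phi\Lambda_{\phi'}\le\exp\big(C_1s(|p|^2+m)\big)$.
\item If $\phi\sim\mu$, then $\E\|\off\E[vv^*\mid A,y]\|^2\le Cn\,\Ec_\mu(C_1s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda_{\phi,v}$ be the density given $(\phi,v)$, and put $\rho=v^*v'/N_v$. The kernel $K=\E_Q\Lambda_{\phi,v}\Lambda_{\phi',v'}$ factors over the sensors. Rescale $y_j$ by $\sqrt{N_v}$. Integrating over $a_j$ then gives the joint density of two standard complex Gaussians with correlation $\rho_j=\rho\bar\phi_j\phi_j'$, evaluated at $(y_j,y_j)$. The $j$th factor is therefore
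\[
\frac1{\pi(1-|\rho|^2)}\int_\CC\exp\Big(-|y|^2\Big[\frac{2-2\Re\rho_j}{1-|\rho|^2}-1\Big]\Big)dy=|1-\rho_j|^{-2}.
\]
Expand the logarithm and use $\sum_{i\ge2}|\rho|^i/i\le\ell(\rho)$. This gives
\[
\log K\le2\Re(\rho p)+2m\,\ell(\rho).
\]

Let $\omega_1,\omega_2$ be the normalized overlaps of $v$ and $v'$ on the two spheres. Then $|\rho|\le q\max(|\omega_1|,|\omega_2|)$, where $q=\|v\|^2/N_v$ satisfies $q^2\le\min(1,Cns)$. By \eqref{eq:exp}, $\E e^{\ell(\rho)/\tau}\le2$ for $\tau=Cs$. For small $c_*$, Lemma~\ref{lem:average} proves (a).

Next let $\kappa=\exp(|\rho|^2/(4\tau))$, so that $1\le\E\kappa\le2$. The law of $\rho$ reweighted by $\kappa$ satisfies the hypothesis of Lemma~\ref{lem:average} with $2\tau$. Enlarge $C_1$, average over $\phi,\phi'\sim\mu$, and use \eqref{eq:basic}. We obtain
\begin{equation}\label{eq:Kk}
\E[K\kappa]\le e^{2\Ec}\,\E\kappa,\qquad\text{where }\Ec=\Ec_\mu(C_1s).
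\end{equation}
Put $U=\|\off\E[vv^*\mid A,y]\|^2/(4\tau N_v^2)$. As $\tau N_v^2\le Cn$, it suffices to show $\E U\le C\Ec$. We have $U\le\mathsf E|\rho|^2/(4\tau)\le\log\mathsf E\kappa$. Lemma~\ref{lem:replica} and \eqref{eq:Kk} give $\E U\le2\Ec+1$, which settles the case $\Ec\ge1$.

Now let $\Ec<1$. Write $\kappa=\langle\psi(v),\psi(v')\rangle$, where $\psi(v)$ has the components $(vv^*/(2\sqrt\tau N_v))^{\otimes i}/\sqrt{i!}$, $i\ge0$. With $\E_v$ denoting the prior average, define
\[
\Lambda_v=\int\Lambda_{\phi,v}\,d\mu,\qquad\Lambda=\E_v\Lambda_v,\qquad\Xi=\big\|\E_v[(\Lambda_v-1)\psi(v)]\big\|^2 .
\]
By \eqref{eq:Kk}, $\E_Q\Xi=\E[(K-1)\kappa]\le C\Ec$. We claim that $\Lambda U\le C\Xi$ pointwise. The matrix $\E_vvv^*$ is diagonal, so the component $i=1$ gives $\Lambda^2U\le\Xi$. This proves the claim if $\Lambda\ge1/2$. If $\Lambda<1/2$, the component $i=0$ gives $\Xi\ge1/4$, and hence
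\[
\Lambda U\le2\Lambda\sqrt{\mathsf E\kappa}=2\|\E_v[\Lambda_v\psi(v)]\|\le2\sqrt{\E\kappa}+2\sqrt\Xi\le C\Xi .
\]
Therefore $\E U=\E_Q[\Lambda U]\le C\Ec$.
\end{proof}

\begin{lemma}[One frame]\label{lem:frame}
Let $\sigma_z>0$, and let $Y=(A_l,y_l)_{l\le T}$ be one frame of the conditioned model with image $x^u$. Then, for a constant $C_2$,
\[
\E\Big\|\sum_{l\le T}\off\E[v_lv_l^*\mid Y]\Big\|^2\le Cn\,\Ec_\mu(C_2Ts).
\]
\end{lemma}

\begin{proof}
Change the signs of the $i$th column of $A_l$ and of the $i$th entry of $v_l$. This preserves the joint law. It negates the $(i,i')$ entry of the $l$th summand and leaves the other summands unchanged. So the summands are orthogonal, and it suffices to bound each squared norm by $(Cn/T)\Ec_\mu(C_2Ts)$ in expectation.

Suppose $sm>c_*$, so that $m>c_*n$. For large $C_2$, Example~\ref{ex:few} gives $\Ec_\mu(C_2Ts)\ge C_2c_*Tm/4-2m\ge c_*Tn$. The trivial bound $\|v_l\|^4\le Cn^2$ then suffices.

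Suppose $sm\le c_*$. By Jensen's inequality we may also condition on the two norms of every speckle vector in the frame. Let $\mu_l$ be the posterior law of the screen given the other $T-1$ looks. Apply Lemma~\ref{lem:look}(b) with the prior $\mu_l$. It bounds the $l$th term by
\[
Cn\,\E\,\Ec_{\mu_l}(C_1s)\le\frac{Cn}T\,\E\,\Ec_{\mu_l}(C_1Ts).
\]
Now apply Lemma~\ref{lem:replica} to the other looks, with $\kappa=e^{C_1Ts|p|^2}$. Together with Lemma~\ref{lem:look}(a) and \eqref{eq:basic}, it gives
\[
\E\,\Ec_{\mu_l}(C_1Ts)\le\Ec_\mu(2C_1Ts)+C_1Tsm\le2\,\Ec_\mu(2C_1Ts).\qedhere
\]
\end{proof}

\subsection{The bound for the Kullback--Leibler divergence}

Fix $u$ and write $\theta=\theta^u$. For $O\in SO(n)$, let $P_O$ be the law of a frame when each $v_l$ is replaced by $Ov_l$. Let $\bar P=\int P_O\,dO$. The images are rearrangements of one another, so $\bar P$ does not depend on $u$. We claim that
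\begin{equation}\label{eq:KL}
\KL(P_I\|\bar P)\le C\Delta^2\,\Ec_\mu(C_2Ts).
\end{equation}

First let $\sigma_z>0$. The density $f_O(Y)$ of $P_O$ is positive and smooth in $O$. The map $A_l\mapsto A_lO'^{\top}$ sends $P_O$ to $P_{O'O}$ and preserves $\bar P$. Hence $\KL(P_O\|\bar P)$ and $\E_{P_O}\|\nabla_O\log f_O\|^2$ do not depend on $O$. Apply \ref{F:lsi} to $O\mapsto f_O(Y)$ and integrate over $Y$:
\[
\KL(P_I\|\bar P)\le\frac Cn\,\E_{P_I}\big\|\nabla_O\log f_O(Y)|_{O=I}\big\|^2 .
\]
The conditioning event for $v_l$ is rotation invariant. So the derivative of $\log f_O(Y)$ at $I$, in an antisymmetric direction $\Omega$, is
\[
\sum_{l\le T}\sum_{i\ne i'}\Omega_{ii'}(\theta_i^{-1}-\theta_{i'}^{-1})\,\E[\bar v_{li}v_{li'}\mid Y].
\]
Since $|\theta_i^{-1}-\theta_{i'}^{-1}|\le C\Delta$, Lemma~\ref{lem:frame} gives \eqref{eq:KL}. For $\sigma_z=0$, let $\sigma_z\downarrow0$ and use the joint lower semicontinuity of the divergence under weak convergence.

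\subsection{Concluding the proof}

Choose $\mu$ with $\Ec_\mu(C_2Ts)\le2J(C_2Ts)$. The frames are independent. By \eqref{eq:KL}, the law of all the data under each $x^u$ has divergence at most $C\Delta^2\Ic(C_2)$ from $\bar P^{\otimes L/T}$. Take $\Delta^2=c\min\{1,k\log n/\Ic(C_2)\}$ with $c$ small. By \ref{F:fano}, every test among the $n^k$ images errs with probability at least $1/2$. By \eqref{eq:sep}, the risk is at least $c\Delta^2$. \qed

\section{Proof of the upper bound in Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{General strategy}

Let $\Nc\subset\{x^2:x\in\Cc\}$ be a net of radius $C$ with $\log|\Nc|\le Ck\log n$. Let $\theta^\circ\in\Nc$ be nearest to $\theta$. We construct $\hat\theta\in\Nc$ and set $\hat x=\sqrt{\hat\theta}$, so that $\|\hat x-x_o\|^2\le C\|\hat\theta-\theta^\circ\|^2+C$. The estimator uses auxiliary randomness. Averaging over it does not increase the risk.

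When the energy is close to its minimum in \eqref{eq:basic}, the phases can be discarded. The following lemma is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:intensity}
For every $\Pc$ and every $\Cc\in\mathcal F_k$, we have $R_2(\Cc,\Pc)\le Ck\log n/(Lsm)+C/n$.
\end{lemma}

Otherwise we split the sensors of each look at random. The first part is used to compute a matrix $M_l$ that is correlated with $\phi_l\phi_l^*$. The second part is back-projected, with the pair of sensors $(j,j')$ weighted by $(M_l)_{jj'}$. The screen itself need not be estimable: the correlation of $M_l$ with $\phi_l\phi_l^*$ may be very weak.

\subsection{The first stage}

Fix a look, and let $\nu=v/\sqrt{N_v}$ and $U_j=(a_j^*v+z_j)/\sqrt{N_v}$. Given $v$, we have $U_j\sim\CN(0,1)$, and the law of $a_j$ given $U_j$ is $\CN(\bar U_j\nu,I-\nu\nu^*)$. Hence
\begin{equation}\label{eq:b}
b_j:=\frac{y_j}{|y_j|}\,a_j=\phi_j|U_j|\,\nu+(I-\nu\nu^*)^{1/2}g_j,
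\end{equation}
where the $g_j\sim\CN(0,I_n)$ are independent of each other and of the $U_j$.

Choose $S\subset\{1,\dots,m\}$ by fair coin flips, and fix a small constant $\epsilon_0$. Draw new standard Gaussian vectors $g_j'$. Form $\epsilon_0b_j+(1-\epsilon_0^2)^{1/2}g_j'$ for $j\in S$, and $g_j'$ for $j\notin S$. Apply one Haar unitary matrix to these $m$ vectors. Do this independently in each look of a frame, and call the result $B=(B_{lj})_{l\le T,\,j\le m}$.

The joint law of $B$ and the sets $S_l$ has the following description. Let $r_l=\epsilon_0\|v_l\|/\sqrt{N_{v_l}}$, and let $e_l$ be independent uniform unit vectors in $\CC^n$. Let $\zeta_{lj}=\phi_j|U_{lj}|$ for $j\in S_l$, and let $\zeta_{lj}\sim\CN(0,1)$ for $j\notin S_l$. Given these variables, the $B_{lj}$ are independent and
\begin{equation}\label{eq:aux}
B_{lj}\sim\CN(\zeta_{lj}r_le_l,\ I-r_l^2e_le_l^*).
\end{equation}
In particular, this law depends on $v_l$ only through $\|v_l\|$. Each $|\zeta_{lj}|^2$ is standard exponential, and $\E\zeta_{lj}=\chi\phi_j$ with $\chi=\sqrt\pi/4$.

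Call $v_l$ \emph{typical} if $n\xmin^2/2\le\|v_l\|^2\le2n\xmax^2$. Let $\math{R}$ be the set of values of $r_l$ for typical $v_l$. For $r,r'\in\math{R}$ we have $r\le\epsilon_0$ and
\begin{equation}\label{eq:r}
r^2r'^2/n\asymp\epsilon_0^4s,
\end{equation}
with constants independent of $\epsilon_0$. We treat $\alpha=(\phi,r_1,\dots,r_T)\in\Pc\times\math{R}^T$ as the parameter of the experiment \eqref{eq:aux}. The quantity to be predicted is
\[
\Psi=(\Psi_l)_{l\le T},\qquad\Psi_l=\sqrt s\,(\phi\circ\one_{S_l^c})(\phi\circ\one_{S_l^c})^* .
\]
It lies in the compact convex set $\mathcal K$ of $T$-tuples of positive semidefinite $m\times m$ matrices with diagonal entries at most $\sqrt s$.

\begin{proposition}[Autofocus]\label{prop:focus}
There are constants $\epsilon_0,c_2>0$ and a measurable map $B\mapsto M(B)\in\mathcal K$ such that, for every $\alpha$,
\[
\log\E_\alpha\exp\big(\|M\|^2-2\langle M,\Psi\rangle\big)\le-\tfrac14J(c_2Ts)+CTsm .
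\]
\end{proposition}

The proof uses two Gaussian computations, given in Appendix~\ref{app:tech}. Let $\lambda_{\zeta,\nu}$ be the density of $\CN(\zeta\nu,I-\nu\nu^*)$ with respect to $\CN(0,I)$.

\begin{lemma}\label{lem:gauss}
Let $\|\nu\|,\|\nu'\|\le\epsilon_0$ with $\epsilon_0$ small, and put $\rho=\nu^*\nu'$. Let $\zeta,\zeta'$ be independent, with standard exponential squared moduli, and put $w=\E\bar\zeta\,\E\zeta'$. The following bounds hold with an absolute constant $C$.
\begin{enumerate}[label=(\alph*)]
\item The kernel $K=\int\lambda_{\zeta,\nu}\lambda_{\zeta',\nu'}\,d\CN(0,I)$ satisfies $\log\E K^2\le4\Re(\rho w)+C|\rho|^2$.
\item Given $\zeta,\zeta'$, let $b,b'$ be independent with densities $\lambda_{\zeta,\nu},\lambda_{\zeta',\nu'}$. Let $\lambda^+$ be the conditional density of $b^+=(b+b')/\sqrt2$. Then
\[
\log\E\,\frac{\lambda^+(b^+)}{\lambda_{\zeta,\nu/\sqrt2}(b^+)\,\lambda_{\zeta',\nu'/\sqrt2}(b^+)}\le-\Re(\rho w)+C|\rho|^2 .
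\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:couple}
Let $\tau\in\CC$ with $|\tau|\le1/2$. There is a coupling of two uniform unit vectors $e,e'\in\CC^n$ such that
\[
I(e;e')\le2n|\tau|^2,\qquad\E\,e^*e'=q\tau\ \text{ for some }q\ge\tfrac12,\qquad\E|e^*e'|^2\le C(|\tau|^2+1/n).
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:focus}}

\noindent\textbf{Reduction to a prior.}
Let $Q$ be the standard Gaussian law on the space of $B$. The measurable maps into $\mathcal K$ form a weakly compact convex subset of $L^2(Q)$. The expectation in the proposition is convex and norm continuous in $M$, hence weakly lower semicontinuous. By \ref{F:minimax}, it suffices to bound the Bayes risk for each finitely supported prior on $\alpha$.

Fix such a prior. Let $\xi=(\alpha,e,S,\zeta)$ collect the hidden variables, and let $P$ be the law of $(\xi,B)$. Let $\Lambda_\xi=\prod_{l,j}\lambda_{\zeta_{lj},r_le_l}(B_{lj})$ be the density of $B$ given $\xi$. Define $M(B)$ as the unique minimizer, over tuples of Hermitian matrices, of the strictly convex coercive function $\E_P[e^{\|M\|^2-2\langle M,\Psi\rangle}\mid B]$. Denote its Bayes risk by $e^{-V}$, and define a probability measure by
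\[
d\tilde P=e^{V+\|M\|^2-2\langle M,\Psi\rangle}\,dP .
\]
The first-order condition reads $M=\E_{\tilde P}[\Psi\mid B]$. So $M\in\mathcal K$, the density $d\tilde P/dP$ is bounded above and below, and
\begin{equation}\label{eq:V}
V=D+\E_{\tilde P}\|M\|^2,\qquad\text{where }D=\KL(\tilde P\|P).
\end{equation}

By uniqueness, $M$ is unchanged when a unitary matrix is applied to the vectors of one look. Hence the $e_l$ remain independent, uniform and independent of $\alpha$ under $\tilde P$. Let $F=\KL(\tilde P_B\|Q)$, where $\tilde P_B$ is the law of $B$ under $\tilde P$. We bound $F$ from both sides. All divergences below are finite, because the tilt is bounded and the Gaussian log-densities grow quadratically.

\medskip\noindent\textbf{Establishing an upper bound on $F$.}
Let $\tilde f(\xi,B)$ be the density of $\tilde P$ with respect to the product of $Q$ and the law of $\xi$ under $P$. Let $\tilde f(B)=d\tilde P_B/dQ$. Draw $B\sim\tilde P_B$, and then draw $\xi,\xi'$ independently from $\tilde P(\cdot\mid B)$. Under this law, $\E\langle\Psi,\Psi'\rangle=\E_{\tilde P}\|M\|^2$. For $0<c_0\le1$, Jensen's inequality gives
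\[
F-2D-c_0\E_{\tilde P}\|M\|^2
=\E\log\frac{\Lambda_\xi\Lambda_{\xi'}\,\tilde f(B)\,e^{-c_0\langle\Psi,\Psi'\rangle}}{\tilde f(\xi,B)\tilde f(\xi',B)}
\le\log\E_{P\otimes P}\big[Ke^{-c_0\langle\Psi,\Psi'\rangle}\big],
\]
where $K=\E_Q\Lambda_\xi\Lambda_{\xi'}$.

In the last expectation, condition on $\alpha,\alpha'$. The looks are then independent. Put $\rho_l=r_lr_l'e_l^*e_l'$. Apply Lemma~\ref{lem:gauss}(a) to each sensor, and then Lemma~\ref{lem:average} with \eqref{eq:exp} and \eqref{eq:r}. Since $sm\le1$, we obtain for small $\epsilon_0$
\[
\log\E K^2\le\sum_l\log\E\exp\big(4\chi^2\Re(\rho_lp)+Cm|\rho_l|^2\big)\le C\epsilon_0^4Ts(|p|^2+m).
\]

Also $\langle\Psi,\Psi'\rangle=s\sum_l|p_l|^2$, where $p_l=\sum_{j\notin S_l\cup S_l'}\bar\phi_j\phi_j'$. The variable $p_l-p/4$ is a sum of $m$ independent centered terms of modulus at most one. Moreover $|p_l|^2\ge|p|^2/32-|p_l-p/4|^2$. So for a small absolute constant $c_0$,
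\[
\log\E e^{-2c_0\langle\Psi,\Psi'\rangle}\le-c_0Ts|p|^2/16+CTsm .
\]
Fix $\epsilon_0$ so that $C\epsilon_0^4\le c_0/16$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:Fup}
F\le2D+\E_{\tilde P}\|M\|^2+CTsm .
\end{equation}

\medskip\noindent\textbf{Coupling two copies of $\tilde P$.}
Let $\mu$ be the law of $\phi$ under $\tilde P$, and let $t>0$. By \ref{F:sink}, there is a coupling of $\mu$ with itself of the form $e^{t|p|^2}g(\phi)g(\phi')\mu(\phi)\mu(\phi')$. Its total mass is one, so the measure $\mu'=g\mu/\E_\mu g$ has $\Ec_{\mu'}(t)=-2\log\E_\mu g$. Under this coupling,
\begin{equation}\label{eq:sink}
t\,\E|p|^2-I(\phi;\phi')=-2\E_\mu\log g\ge-2\log\E_\mu g\ge J(t).
\end{equation}
We extend the coupling in three steps.
\begin{enumerate}
\item Draw $(r_l)$ from $\tilde P(\cdot\mid\phi)$ and $(r_l')$ from $\tilde P(\cdot\mid\phi')$, independently.
\item Draw the pairs $(e_l,e_l')$ independently from Lemma~\ref{lem:couple}, with $\tau_l=c_1r_lr_l'\bar p/n$. Here $c_1\le1/2$ is a small constant, and $|\tau_l|\le1/2$ because $|p|\le m\le n$.
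\item Draw $(S,\zeta,B)$ from $\tilde P(\cdot\mid\alpha,e)$ and $(S',\zeta',B')$ from $\tilde P(\cdot\mid\alpha',e')$, independently.
\end{enumerate}
Both $(\xi,B)$ and $(\xi',B')$ have law $\tilde P$. Put $W=\E\sum_lr_l^2r_l'^2|p|^2/n$, so that $W\ge cTs\,\E|p|^2$ by \eqref{eq:r}. The chain rule, Lemma~\ref{lem:couple} and $m\le n$ give
\begin{equation}\label{eq:three}
\begin{gathered}
I(\xi;\xi')\le I(\phi;\phi')+2c_1^2W,\qquad
\E\sum_l\Re(\rho_lp)\ge\tfrac12c_1W,\\
m\,\E\sum_l|\rho_l|^2\le Cc_1^2W+CTsm .
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Establishing a lower bound on $F$.}
Let $B^+=(B+B')/\sqrt2$. For a random element $Z$, let $\mathsf d(Z)$ be the expected divergence from $Q$ of the law of $B^+$ given $Z$. Let $\mathsf d_0$ be the divergence from $Q$ of its unconditional law. The map $(B,B')\mapsto B^+$ sends $Q\otimes Q$ to $Q$. By data processing,
\[
\mathsf d_0\le2F+I(B;B')\le2F+I(\xi;\xi').
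\]
The chain rule gives $I(\xi;B^+)\le I(\xi;\xi')+I(\xi;B^+\mid\xi')$. Here $I(\xi;B^+)=\mathsf d(\xi)-\mathsf d_0$ and $I(\xi;B^+\mid\xi')=\mathsf d(\xi,\xi')-\mathsf d(\xi')$. Therefore
\begin{equation}\label{eq:balance}
\mathsf d(\xi)+\mathsf d(\xi')-\mathsf d(\xi,\xi')\le2F+2I(\xi;\xi').
\end{equation}

Let $\Lambda^-_\xi$ be $\Lambda_\xi$ with every $r_l$ replaced by $r_l/\sqrt2$. Let $\Lambda^+_{\xi,\xi'}$ be the density that $B^+$ would have if $B,B'$ were independent with densities $\Lambda_\xi,\Lambda_{\xi'}$. Nonnegativity of divergence gives $\mathsf d(\xi)\ge\E\log\Lambda^-_\xi(B^+)$, and likewise for $\xi'$. Data processing and the chain rule give $\mathsf d(\xi,\xi')\le\E\log\Lambda^+_{\xi,\xi'}(B^+)+2D$. Thus \eqref{eq:balance} implies
\begin{equation}\label{eq:Xup}
\E X\le2F+2I(\xi;\xi')+2D,\qquad\text{where }X=\log\frac{\Lambda^-_\xi\Lambda^-_{\xi'}}{\Lambda^+_{\xi,\xi'}}(B^+).
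\end{equation}

Now condition on $(\alpha,e,\alpha',e')$. Compare the law of the remaining variables with the law obtained by using $P$ in step 3. The expected divergence between these two laws is at most $2D$. Under the second law, $e^{-X}$ is a product of independent factors of the form in Lemma~\ref{lem:gauss}(b). The Donsker--Varadhan inequality gives
\begin{equation}\label{eq:Xlow}
\E X\ge\E\sum_l\big(\chi^2\Re(\rho_lp)-Cm|\rho_l|^2\big)-2D .
\end{equation}
Combining \eqref{eq:three}, \eqref{eq:Xup} and \eqref{eq:Xlow}, we find
\[
\big(\tfrac12\chi^2c_1-Cc_1^2\big)W\le2I(\phi;\phi')+2F+4D+CTsm .
\]
Choose $c_1$ so small that the bracket is positive. The left side is then at least $2c_2Ts\,\E|p|^2$, for a constant $c_2\le1$ that does not depend on $t$. Take $t=c_2Ts$. By \eqref{eq:sink}, \eqref{eq:Fup} and \eqref{eq:V},
\[
J(c_2Ts)\le F+2D+CTsm\le4V+CTsm .
\]
This is the required bound on the Bayes risk $e^{-V}$. \qed

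\subsection{The second stage}

Write $\Ic=\Ic(c_2)$ and fix a large constant $C_3$. If $\Ic\le C_3Lsm$, the theorem follows from Lemma~\ref{lem:intensity}. If $\Ic\le C_3$, it is trivial. So assume that $\Ic>C_3\max(1,Lsm)$.

Apply Proposition~\ref{prop:focus} in every frame, and set
\[
M_l^\circ=\off(M_l),\qquad\eta_l=\|M_l^\circ\|,\qquad q_l=\langle M_l^\circ,\Psi_l\rangle,\qquad q=\sum_{l\le L}q_l .
\]
The definition of $\mathcal K$ gives $\eta_l\le\sqrt s\,m\le\sqrt n$ and $|q_l|\le\sqrt s\,m\eta_l$. It also gives $\langle M_l,\Psi_l\rangle\ge0$, and hence $q_l\ge-sm$. The diagonal entries contribute at least $-sm$ to $\|M_l\|^2-2\langle M_l,\Psi_l\rangle$. So, given typical $v_1,\dots,v_L$, the independence of the frames yields
\[
\E\exp\Big(\sum_l\eta_l^2-2q\Big)\le e^{-\Ic/4+CLsm}\le e^{-\Ic/8}.
\]

Let $\Gc$ be the $\sigma$-field generated by all the $\|v_l\|$, $S_l$ and $B_{lj}$. By Markov's inequality, there is an event in $\Gc$ of probability at least $1-e^{-\Ic/16}-2Le^{-cn}$ on which all $v_l$ are typical and
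\begin{equation}\label{eq:good}
q\ge\Ic/32,\qquad\sum_l\eta_l^2\le2q .
\end{equation}
We work on this event. Given $\Gc$, the $v_l$ are independent, and each has its original law conditioned on its norm. Given also the $v_l$, the unused vectors $b_{lj}$, $j\notin S_l$, are independent with the law \eqref{eq:b}.

Define the back-projection
\[
Z=\sum_{l\le L}Z_l,\qquad Z_l=\sum_{j,j'\notin S_l}(M_l^\circ)_{jj'}\ \bar b_{lj}\circ b_{lj'}\in\R^n .
\]
By \eqref{eq:b}, $b_{lj}=\frac{\sqrt\pi}2\phi_{lj}\nu_l+\epsilon_{lj}$, with $\epsilon_{lj}$ centered and of sub-Gaussian norm at most $C$. So the mean of $Z_l$ given $\Gc$ and $v_l$ is $\gamma_l|v_l|^2$, where
\[
\gamma_l=\frac{\pi q_l}{4\sqrt s\,N_{v_l}} .
\]
Since $\sqrt s\,N_{v_l}\asymp\sqrt n$, we have $|\gamma_l|\le C\eta_l$. Use $q_l\ge-sm$ and $q\ge C_3Lsm/32$. For large $C_3$ they give
\begin{equation}\label{eq:gamma}
\gamma:=\sum_l\gamma_l\asymp\sum_l|\gamma_l|\asymp q/\sqrt n .
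\end{equation}

Let $h\in\R^n$ with $\|h\|_\infty\le c/\sqrt n$, so that $\eta_l\|h\|_\infty\le c$. The part of $\langle h,Z_l\rangle$ that is linear in the $\epsilon_{lj}$ is sub-Gaussian, with squared norm at most $Cm\eta_l^2\|h\circ\nu_l\|^2\le C\eta_l^2\langle h^2,|v_l|^2\rangle$. The quadratic part is covered by \ref{F:chaos}. By the Cauchy--Schwarz inequality,
\[
\log\E[e^{\langle h,Z_l\rangle}\mid\Gc,v_l]\le\big\langle\gamma_lh+C\eta_l^2h^2,\ |v_l|^2\big\rangle+C\eta_l^2\|h\|^2 .
\]
Apply Lemma~\ref{lem:norm} to the vector $\gamma_lh+C\eta_l^2h^2$. Writing $\Gamma_l$ for the value of $\Gamma$ in look $l$, we get
\[
\log\E[e^{\langle h,Z_l-\gamma_l\theta\rangle}\mid\Gc]\le C\eta_l^2\|h\|^2+C\Gamma_l\big(|\gamma_l|+\eta_l^2/\sqrt n\big)\|h\| .
\]
Put $\Gamma_*=\max_l\Gamma_l$, $E=Z/\gamma-\theta$ and $\omega=\gamma/\sqrt n$. Sum over $l$, use \eqref{eq:good} and \eqref{eq:gamma}, and rescale $h$. This gives $\omega\ge c\,\Ic/n$ and
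\begin{equation}\label{eq:mgf}
\log\E[e^{\omega\langle h,E\rangle}\mid\Gc]\le C\omega\big(\|h\|^2+\Gamma_*\|h\|\big)\qquad\text{for }\|h\|_\infty\le c .
\end{equation}

\subsection{Concluding the proof}

The screens now enter only through the unknown gain $\gamma$ and the noise $E$. We remove the gain using the received energy, which does not depend on the screens. Define
\[
\hat u=\frac1{mL}\sum_l\|y_l\|^2-\sigma_z^2,\qquad
\tilde\theta=\frac{\hat u}{\langle\one,Z\rangle}\,Z,\qquad
\hat\theta\in\mathop{\rm argmin}_{\theta'\in\Nc}\|\theta'-\tilde\theta\|,
\]
with $\tilde\theta=0$ if the denominator vanishes. Put $\delta_1=\hat u/\langle\one,\theta\rangle-1$ and $\delta_2=\langle\one,E\rangle/\langle\one,\theta\rangle$. Then
\[
\tilde\theta=\frac{1+\delta_1}{1+\delta_2}\,(\theta+E).
\]

Let $\hat h=\hat\theta-\theta^\circ$. The definition of $\hat\theta$ gives $\|\hat h\|^2\le2\langle\hat h,\tilde\theta-\theta^\circ\rangle$. If $|\delta_1|,|\delta_2|\le1/2$, it follows that
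\[
\|\hat h\|^2\le6|\langle\hat h,E\rangle|+\tfrac12\|\hat h\|^2+Cn(\delta_1^2+\delta_2^2)+C,
\]
and therefore
\begin{equation}\label{eq:ls}
\|\hat h\|^2\le24\max_{h\in\Nc-\theta^\circ}\Big(|\langle h,E\rangle|-\frac{\|h\|^2}{24}\Big)+Cn(\delta_1^2+\delta_2^2)+C .
\end{equation}
The maximum is nonnegative and $\|\hat h\|^2\le Cn$. So \eqref{eq:ls} also holds when $|\delta_1|$ or $|\delta_2|$ exceeds $1/2$. We bound its three random terms.
\begin{itemize}
\item Apply \eqref{eq:mgf} to $\pm\lambda h$, with $\lambda$ a small constant. This gives
\[
\log\E\big[e^{\lambda\omega(\pm\langle h,E\rangle-\|h\|^2/24)}\mid\Gc\big]\le C\lambda\omega\Gamma_*^2 .
\]
Summing the exponentials over the net shows that the maximum in \eqref{eq:ls} has conditional mean at most $C(k\log n/\omega+\Gamma_*^2)$.
\item Apply \eqref{eq:mgf} to $\pm\one/\sqrt{n\omega}$, which is allowed because $n\omega\ge cC_3$. This gives $n\,\E[\delta_2^2\mid\Gc]\le C(1/\omega+\Gamma_*^2)$.
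\item The statistic $\hat u$ is unbiased for $\langle\one,\theta\rangle$, with variance at most $C(n+\sigma_z^2)^2/(mL)$. So, without conditioning, $\E\delta_1^2\le C/(Lsmn)\le C/\Ic$.
\end{itemize}
Finally, $\E e^{\Gamma_*/2}\le CL$ implies $\E\Gamma_*^2\le C\log^2(2L)$. Outside the event \eqref{eq:good} we use $\|\hat h\|^2\le Cn$. Altogether,
\[
\E\frac{\|\hat x-x_o\|^2}n\le C\Big(\frac{k\log n}{\Ic}+\frac{\log^2(2L)}n+e^{-\Ic/16}+Le^{-cn}\Big).
\]
The first two terms absorb the last two. \qed

\section{Discussion of the Appendix}
Appendix~\ref{app:examples} proves the energy estimates of Section~\ref{sec:main}. Appendix~\ref{app:prelim} proves the lemmas of Section~\ref{sec:prelim}. Appendix~\ref{app:tech} proves Lemmas~\ref{lem:intensity}, \ref{lem:gauss} and~\ref{lem:couple}.

\begin{thebibliography}{99}\small
\bibitem{ALPC} E.~Aras, K.-Y.~Lee, A.~Pananjady and T.~Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. \emph{IEEE ISIT}, 2019.
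\bibitem{PGD} J.~Chen, H.~Yang, S.~Liu, S.~Jalali and A.~Maleki. Minimax optimal coherent imaging via preconditioned gradient descent. arXiv:2612.14341, 2026.
\bibitem{Multilook} X.~Chen, S.~Jana, C.~Metzler, A.~Maleki and S.~Jalali. Multilook coherent imaging: theoretical guarantees and algorithms. arXiv:2505.23594, 2025.
\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.
\bibitem{Fried} D.~Fried. Optical resolution through a randomly inhomogeneous medium for very long and very short exposures. \emph{J. Opt. Soc. Am.} 56, 1966.
\bibitem{GN} Y.~Geng and C.~Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{HW} A.~Hekstra and F.~Willems. Dependence balance bounds for single-output two-way channels. \emph{IEEE Trans. Inf. Theory} 35, 1989.
\bibitem{IS} Yu.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
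\bibitem{LM} T.~Leinster and M.~Meckes. Maximizing diversity in biology and beyond. \emph{Entropy} 18, 2016.
\bibitem{Turb} S.~Liu, H.~Yang, J.~Chen and A.~Maleki. Fundamental limits of coherent imaging in the presence of atmospheric turbulence. arXiv:2611.06784, 2026.
\bibitem{LuMe} G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19, 2019.
\bibitem{Lyons} R.~Lyons. Random walks, capacity and percolation on trees. \emph{Ann. Probab.} 20, 1992.
\bibitem{Meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{MM} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.} 19, 2019.
\bibitem{Pellizzari} C.~Pellizzari, M.~Spencer and C.~Bouman. Phase-error estimation and image reconstruction from digital-holography data using a Bayesian framework. \emph{J. Opt. Soc. Am. A} 34, 2017.
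\bibitem{PWBM} A.~Perry, A.~Wein, A.~Bandeira and A.~Moitra. Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573, 2016.
\bibitem{Sinkhorn} R.~Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. \emph{Amer. Math. Monthly} 74, 1967.
\bibitem{Tsy} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Versh} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wahl} D.~Wahl, P.~Eichel, D.~Ghiglia and C.~Jakowatz. Phase gradient autofocus: a robust tool for high resolution SAR phase correction. \emph{IEEE Trans. Aerosp. Electron. Syst.} 30, 1994.
\bibitem{XJM} H.~Xing, S.~Jana and A.~Maleki. Minimax analysis of estimation problems in coherent imaging. arXiv:2508.18503, 2025.
\bibitem{ZJM} W.~Zhou, S.~Jalali and A.~Maleki. Compressed sensing in the presence of speckle noise. \emph{IEEE Trans. Inf. Theory} 68, 2022.
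\end{thebibliography}

\appendix

\section{Proofs of the examples of Section~\ref{sec:main}}\label{app:examples}

\subsection*{Proof of Example~\ref{ex:few}}
Assign each screen to one ball that contains it. Two screens in the same ball satisfy $\Re p=m-\|\phi-\phi'\|^2/2\ge m/2$. Two independent draws from any $\mu$ are assigned to the same ball with probability at least $e^{-H}$. This proves the first bound. The vectors of seventh roots of unity form a net of $\mathbb T^m$ of radius $2\sin(\pi/14)\sqrt m<\sqrt m/2$, and $\log7<2$.

For the converse, draw $r=\lceil me^{tm^2}\rceil$ independent uniform sign vectors, and let $\mu$ be their empirical measure. For $tm\le c$,
\[
\E e^{\Ec_\mu(t)}\le e^{Ctm}+(e^{tm^2}-1)/r\le e^{Ctm}+tm .
\]
So some realization has $\Ec_\mu(t)\le Ctm$. \qed

\subsection*{Proof of Example~\ref{ex:stable}}
By \eqref{eq:basic}, $J(t)\ge t\max(m_0^2,m)$. For the upper bound, put independent uniform signs on the free sensors. Then $|p|^2\le2m_0^2+2|p-m_0|^2$, and $p-m_0$ has sub-Gaussian norm at most $C\sqrt m$. \qed

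\subsection*{Proof of Example~\ref{ex:holder}}
Partition the grid into at most $CG$ rectangles of $\ell_\infty$ diameter at most $6^{-1/\alpha_0}r_0$. The phase varies by at most $1/6$ on each. Divide $\mathbb T$ into twelve equal arcs, and record the arc containing the value of the screen at one point of each rectangle. Two screens with the same record differ in phase by at most $\pi/6+1/3<\pi/3$ everywhere, so $\Re p\ge m/2$. As in Example~\ref{ex:few}, $J(t)\ge tm^2/4-CG$. This settles the case $G\le ctm^2$.

Next, for every $\mu$ and $\|j-j'\|_\infty\le r_0$, we have $|\E_\mu\phi_j\bar\phi_{j'}|\ge\cos1$. There are at least $mr_0^2=m^2/G$ such ordered pairs. So \eqref{eq:basic} gives $J(t)\ge ctm^2/G$.

For the matching upper bound, tile the grid by squares $Q_i$ of side $\varrho=\lceil(18\pi)^{1/\alpha_0}r_0\rceil$, truncated at the boundary. Let $\xi_i$ be independent and uniform on $\{0,\pi\}$, and put
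\[
\varphi(j)=\sum_i\xi_i\big(1-\operatorname{dist}_\infty(j,Q_i)/\varrho\big)_+ .
\]
At most nine terms are nonzero at each point. Hence $|\varphi(j)-\varphi(j')|\le18\pi\min(1,\|j-j'\|_\infty/\varrho)$, and $e^{i\varphi}\in\Pc$. For $j\in Q_i$, averaging over $\xi_i$ gives $\E e^{i\varphi(j)}=0$.

For two independent such screens, the contribution of $Q_i$ to $p$ is therefore centered, and it is bounded by $|Q_i|$. Squares whose two tile coordinates agree modulo $3$ give independent contributions. So $p$ is a sum of nine sub-Gaussian variables, each of squared norm at most $C\sum_i|Q_i|^2\le Cm\varrho^2\le Cm^2/G$. This gives $J(t)\le Ctm^2/G$ when $tm^2\le cG$. \qed

\section{Proofs of auxiliary lemmas from Section~\ref{sec:prelim}}\label{app:prelim}

\subsection*{Proof of Lemma~\ref{lem:average}}
The variable $\Re(\rho z)$ is centered, with sub-Gaussian norm at most $\sqrt\tau|z|$. Thus $\log\E e^{2\Re(\rho z)}\le C\tau|z|^2$. By Jensen's inequality, $\log\E e^{2b\ell(\rho)}\le2b\tau\log2$. The Cauchy--Schwarz inequality combines the two bounds. \qed

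\subsection*{Proof of Lemma~\ref{lem:replica}}
Let $\Lambda$ be the marginal density of the data. Applying Jensen's inequality twice,
\[
\E\log\mathsf E\kappa\le2\log\E_Q\big[\Lambda\sqrt{\mathsf E\kappa}\big]\le\log\E_Q[\Lambda^2\,\mathsf E\kappa]=\log\E[K\kappa].
\]
\qed

\subsection*{Proof of Lemma~\ref{lem:norm}}
Reweight the law of $v$ by $e^{\langle h,|v|^2\rangle}$. The normalizing constant is $\prod_i(1-h_i\theta_i)^{-1}\le e^{\langle h,\theta\rangle+C\|h\|^2}$. Under the new law, the $|v_i|^2$ are independent exponential variables with means at least $c$. So the characteristic function of $\|v\|^2$ is bounded by $(1+cu^2)^{-n/2}$. By Fourier inversion, its density $f_h$ is at most $C_0/\sqrt n$.

Put $\Gamma=1+\log\big(C_0/(\sqrt nf_0(\|v\|^2))\big)$. Bayes' formula shows that the left side of the lemma is at most $C\|h\|^2+\Gamma$. This proves the bound when $\|h\|\ge c$. When $0<\|h\|<c$, apply this estimate to $ch/\|h\|$ and use Jensen's inequality, which gives the bound $C\Gamma\|h\|$.

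Finally, let $f$ be the density of $(\|v\|^2-\langle\one,\theta\rangle)/\sqrt n$. It has bounded second moment, so
\[
\E e^{\Gamma/2}=C\int\sqrt f\le C\Big(\int(1+u^2)f(u)\,du\int\frac{du}{1+u^2}\Big)^{1/2}\le C .
\]
\qed

\section{Proofs of technical results in Section~\ref{sec:upper}}\label{app:tech}

\subsection*{Proof of Lemma~\ref{lem:intensity}}
The vectors $Y_l=m^{-1}\sum_j|y_{lj}|^2(|a_{lj}|^2-\one)$ are i.i.d., whatever the screens. They satisfy $\E[Y_l\mid v_l]=|v_l|^2$. For a unit vector $h\in\R^n$, the Cauchy--Schwarz inequality gives
\[
\operatorname{Var}\langle h,Y_l\rangle\le C+C(n+\sigma_z^2)^2/m\le Cn/(sm).
\]

We use medians of means \cite{LuMe}. Let $r=\lceil Ck\log n\rceil$. If $L<r$, the lemma is trivial because $sm\le1$. Otherwise, form $r$ disjoint groups of $\lfloor L/r\rfloor$ looks. Let $\hat m_h$ be the median of the group averages of $\langle h,Y_l\rangle$. By the inequalities of Chebyshev and Hoeffding,
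\[
|\hat m_h-\langle h,\theta\rangle|\le\varrho:=C\sqrt{nr/(Lsm)}
\]
with probability at least $1-e^{-r/8}$. So with probability at least $1-1/n$, this holds for all normalized differences $h$ of points of $\Nc$.

Let $\hat\theta\in\Nc$ minimize $\max_h|\hat m_h-\langle h,\hat\theta\rangle|$. On this event, the criterion is at most $\varrho+C$ at $\theta^\circ$, and hence also at $\hat\theta$. Taking $h$ parallel to $\hat\theta-\theta^\circ$ gives $\|\hat\theta-\theta^\circ\|\le2\varrho+C$. The lemma follows. \qed

\subsection*{Proof of Lemma~\ref{lem:gauss}}
Let $\mathsf g_\Sigma$ be the density of $\CN(0,\Sigma)$. Let $V$ be a matrix with $V^*V\prec I$. Suppose that $b\sim\CN(0,I)$ and that $z$ given $b$ has law $\CN(V^*b,I-V^*V)$. Then $z\sim\CN(0,I)$, and $b$ given $z$ has law $\CN(Vz,I-VV^*)$. By Bayes' formula,
\begin{equation}\label{eq:bayes}
\frac{d\,\CN(Vz,I-VV^*)}{d\,\CN(0,I)}(b)=\frac{\mathsf g_{I-V^*V}(z-V^*b)}{\mathsf g_I(z)} .
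\end{equation}
We also use the following consequence of $e^Y\le1+Y+Y^2e^{|Y|}$. Suppose $|Y|\le C|\rho|(1+\|u\|^2)$, where $u\in\CC^2$ has sub-Gaussian norm at most $C$. Then, for small $|\rho|$,
\begin{equation}\label{eq:second}
\log\E e^Y\le\E Y+C|\rho|^2 .
\end{equation}

(a) By \eqref{eq:bayes}, $K$ is the joint density of two standard complex Gaussians with correlation $\rho$, divided by the product of its marginals. That is,
\[
\log K=\ell(\rho)+\frac{2\Re(\rho\bar\zeta\zeta')-|\rho|^2(|\zeta|^2+|\zeta'|^2)}{1-|\rho|^2}.
\]
Apply \eqref{eq:second} with $Y=2\log K$.

(b) Let $V=[\nu,\nu']/\sqrt2$ and $z=(\zeta,\zeta')^\top$. Given $z$, we have $b^+\sim\CN(Vz,I-VV^*)$. The matrix $\mathsf G=V^*V$ has off-diagonal entry $\mathsf G_{12}=\rho/2$. Let $\mathsf G_0$ be its diagonal part. By \eqref{eq:bayes}, the ratio in (b) equals
\[
e^Y=\mathsf g_{I-\mathsf G}(u)/\mathsf g_{I-\mathsf G_0}(u),\qquad u=z-V^*b^+ .
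\]
Put $\tilde u=(I-\mathsf G_0)^{-1}u$. Expanding the inverse and the determinant of $I-\mathsf G$ in $\rho$ gives
\[
Y=-\Re\big(\rho\,\overline{\tilde u_1}\,\tilde u_2\big)+O\big(|\rho|^2(1+\|u\|^2)\big).
\]
Given $z$, we have $u\sim\CN((I-\mathsf G)z,\mathsf G-\mathsf G^2)$. So $\tilde u$ has conditional mean $z+O(|\rho|\,\|z\|)$ and off-diagonal conditional covariance $O(|\rho|)$. Hence $\E Y=-\Re(\rho w)+O(|\rho|^2)$, and \eqref{eq:second} completes the proof. \qed

\subsection*{Proof of Lemma~\ref{lem:couple}}
Multiplying $e'$ by a fixed phase, we may assume $\tau\ge0$. Let $g,g''\sim\CN(0,I_n)$ be independent. Set $g'=\tau g+(1-\tau^2)^{1/2}g''$, $e=g/\|g\|$ and $e'=g'/\|g'\|$. Then
\[
I(e;e')\le I(g;g')=-n\log(1-\tau^2)\le2n\tau^2 .
\]
By conjugation symmetry, $\E\,e^*e'$ is real. The Hermite expansion of $g\mapsto g/\|g\|$ expresses it as a power series in $\tau$ with nonnegative coefficients and no constant term. The linear coefficient is $(\E\|g\|)^2/n\ge1/2$.

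Finally, given $g$, the components of $g'$ along $e$ and orthogonal to $e$ are independent. Bounding $\|g'\|$ below by the norm of the orthogonal component gives
\[
\E|e^*e'|^2\le\frac{n\tau^2+1}{(1-\tau^2)(n-2)} .
\]
\qed

\end{document}
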